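# The Harmonic Threshold of the Population-Based Incremental Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Population-Based Incremental Learning (PBIL) algorithm samples $\lambda$ bitstrings and moves its model towards the $\mu$ fittest with step size $\eta$. Lehre and Nguyen (PPSN 2018) showed that it optimises LeadingOnes efficiently if $\lambda=\Omega(\log n)$ and $\mu/\lambda$ satisfies an inequality involving $\eta$. We ask how much selection the algorithm really needs, and whether smoothing raises or lowers that need. For fixed $\mu<\lambda$ and $1/n\ll\eta\ll1/\log n$, the answer is given by the harmonic sum $R=\frac1{\mu+1}+\dots+\frac1\lambda$. The expected optimisation time is $\mathcal O(n^2/\eta)$ if $R>1$, and $2^{(1-R)n+o(n)}$ if $R<1$. Thus, selecting the best of four samples suffices, while selecting the best of three takes time $2^{n/6+o(n)}$. Smoothing compensates for weak selection below a sharp threshold $\eta=\Theta(1/n)$, whose constant we determine. We also find the exact exponent for large populations, including the UMDA. The upper bounds extend to BinVal, and so do the lower bounds when $\mu=1$.

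***Index terms—*** Population-based incremental learning, LeadingOnes, BinVal, Running time analysis, Error threshold, Theory

## 1 Introduction

Univariate estimation of distribution algorithms (EDAs) store one probability for each bit position. These probabilities are usually confined to $[1/n,1-1/n]$, so the algorithm keeps making errors at positions it has already learnt. Selection must remove these errors as fast as they appear. The Univariate Marginal Distribution Algorithm (UMDA) builds each model from the $\mu$ fittest of $\lambda$ samples. The PBIL [1] also retains the previous model with weight $1-\eta$.

The selection needed by the UMDA is well understood for large populations. If $\mu\ge c\log n$ for a large constant $c$ and $\lambda\ge(1+\delta)e\mu$, it optimises LeadingOnes and BinVal in expected time $\mathcal O(n\lambda\log\lambda+n^2)$ [3]. Doerr and Krejca [4] gave tight bounds on LeadingOnes for $\mu=\Omega(n\log n)$. Conversely, Lehre and Nguyen [8] showed that if $\mu\ge c\log n$ and $\mu/\lambda$ exceeds $1/e$ by a constant factor, then the UMDA stalls near $n\ln(\lambda/\mu)$ leading ones and needs time $e^{\Omega(\mu)}$.

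For the PBIL on LeadingOnes, the known results give sufficient conditions. Wu et al. [11] obtained the bound $\mathcal O(n^{2+\varepsilon})$ with $\lambda=n^{1+\varepsilon}$. Lehre and Nguyen [7] (see also [9]) obtained $\mathcal O(n\lambda\log\lambda+n^2)$ with $\lambda=\Omega(\log n)$, provided that
$$\frac\mu\lambda\le\frac{\eta^{\lceil\xi\rceil+1}}{(1+\delta)e},\qquad\text{where }\ \xi=\frac{\ln p_0}{p_0-1},\quad p_0=\frac{\mu}{(1+\varepsilon)\lambda}.$$
This condition becomes stricter as $\eta$ decreases, and it cannot hold for $\eta\le1/e$. Other work suggests that small steps should help. With $\mu=1$, the PBIL is the iteration-best ant system, which Neumann et al. [10] proved efficient on OneMax with two ants and small $\eta$. Chwiałkowski et al. [2] proved that the compact genetic algorithm is efficient on LeadingOnes with step size $\Theta(1/(n\log^2n))$. It is therefore natural to ask what the true relation between selection and smoothing is.

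Our first contribution answers this for all fixed $\mu<\lambda$ and $\eta=o(1/\log n)$. We define an explicit number $R(a)$, where $a=\lim n\eta/\mu$. The expected time on LeadingOnes is $\mathcal O(n^2/\eta)$ if $R(a)>1$, and $2^{(1-R(a))n+o(n)}$ otherwise. The function $R$ decreases from $R(0)=\infty$ to $R(\infty)=H_\lambda-H_\mu$, where $H_k$ is the $k$-th harmonic number. In this range, smoothing never increases the need for selection, but it only reduces the need once $\eta=\mathcal O(1/n)$. Moreover, the familiar criterion $\mu/\lambda<1/e$ is not sufficient for small populations.

Our second contribution concerns $\mu=\omega(\log n)$. When selection is too weak, we prove that the time is $2^{(1-\ln(\lambda/\mu))n+o(n)}$, whatever the value of $\eta\ge n^{-\mathcal O(1)}$. For the UMDA, this replaces the bound $e^{\Omega(\mu)}$ of [8] by the exact exponent.

Section 2 describes the algorithm and develops our tools. Section 3 treats LeadingOnes, Section 4 treats BinVal, and Section 5 concludes.

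## 2 Preliminaries

We write $[n]:=\{1,\dots,n\}$ and $z^+:=\max\{z,0\}$. The optimisation time $T$ is the number of fitness evaluations until the optimum is first sampled. Throughout, $n$ is sufficiently large. Statements about a single generation are conditional on the history before it, and we then omit the time index.

### 2.1 Two problems

Both functions are defined on $\{0,1\}^n$ and maximised only by $1^n$.

**Definition 1.** $\mathrm{LeadingOnes}(x):=\sum_{i=1}^n\prod_{j=1}^ix_j$ and $\mathrm{BinVal}(x):=\sum_{i=1}^n2^{n-i}x_i$.

### 2.2 Population-Based Incremental Learning

The PBIL with margins has integer parameters $1\le\mu<\lambda$ and a smoothing parameter $\eta\in(0,1]$. The case $\eta=1$ is the UMDA. We put $h:=\eta/\mu$.

In generation $t$, the algorithm samples $\lambda$ independent bitstrings with independent bits. Bit $i$ is one with probability $p_i^{(t)}$ and zero with probability $q_i^{(t)}:=1-p_i^{(t)}$. Initially $p_i^{(0)}=1/2$. The $\mu$ fittest strings are selected, with ties broken uniformly at random. If $Z_i$ of them have a zero at position $i$, then
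$$q_i^{(t+1)}=\operatorname{cl}\big((1-\eta)q_i^{(t)}+hZ_i\big),\qquad \operatorname{cl}(z):=\max\{1/n,\min\{1-1/n,z\}\}.\tag{1}$$

### 2.3 Column-wise analysis

Until Section 4, the fitness function is LeadingOnes. As in [8], we regard a population as a matrix with $\lambda$ rows and reveal it one column at a time. Let $N_i$ be the number of rows with at least $i$ leading ones. If $N_i>\mu$, we call these rows the *contenders* after column $i$. Otherwise there are no contenders. Let $\kappa_i$ be the number of contenders, so that $\kappa_0=\lambda$.

We also maintain $\mu$ provisionally selected rows, the *incumbents*, starting with the first $\mu$ rows. When column $i$ is revealed, let $B_i$ be the number of incumbents showing a zero. Among the contenders after column $i-1$, we then exchange incumbents showing a zero for non-incumbents showing a one, for as long as possible.

**Lemma 1.** *Selecting the final incumbents gives the update (1) its correct distribution. Given the earlier columns, the following hold.*

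- **(S1)** *$B_i\sim\mathrm{Bin}(\mu,q_i)$ and $0\le B_i-Z_i\le\kappa_{i-1}-\kappa_i$.*
- **(S2)** *If $N_{i-1}>\mu$, then $Z_i=(B_i-O_i)^+$, where $O_i$ counts the ones in column $i$ among the $N_{i-1}-\mu$ non-incumbent contenders.*
- **(S3)** *Either $\kappa_i=0$ or $\kappa_i>\mu$. If the $\kappa_{i-1}$ contenders do not all agree in column $i$, then $\kappa_i<\kappa_{i-1}$.*

*Proof.* While there are contenders, all incumbents are contenders. If $N_i\le\mu<N_{i-1}$, the incumbents after column $i$ are all rows with at least $i$ leading ones, together with $\mu-N_i$ rows of fitness $i-1$. The rows of fitness $i-1$ agree on the revealed columns and have i.i.d. suffixes, so the choice among them does not affect the distribution of the update.

Exchanged rows agree on all earlier columns. Hence $B_i-Z_i$ is the number of exchanges at column $i$. Each exchange involves a contender that shows a zero and drops out. The three properties follow. ∎

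We generate each column from $\lambda$ fresh uniform variables on $[0,1]$, giving the first $\mu$ to the incumbents. An entry is zero if its variable is at most $q_i$. Then the first $m$ marginals and $\kappa_m$ depend, in all generations, only on the variables of the first $m$ columns.

### 2.4 Other tools

The *neutral chain* is given by $\hat q^{(t+1)}=\operatorname{cl}\big((1-\eta)\hat q^{(t)}+h\,\mathrm{Bin}(\mu,\hat q^{(t)})\big)$. Start a copy $\hat q_i$ at $q_i^{(0)}$ and drive it by the first $\mu$ uniform variables of column $i$. These copies are independent, and (S1) gives
$$q_i^{(t)}\le\hat q_i^{(t)}\quad\text{for all } i,t.\tag{2}$$
Comparisons of this kind were introduced by Doerr and Zheng [5].

**Lemma 2.** *For $\beta\in(0,1]$, let $M_\beta:=4n(\eta+1/n)^{1-\beta}/(\beta\eta h)$.*

1. *The map $q\mapsto\mathbb E_q[\hat q^{(t)}]$ is non-decreasing, is $1$-Lipschitz, and equals $1/2$ at $q=1/2$.*
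2. *For all $q$ and $t\ge1$, we have $|\mathbb E_q[\hat q^{(t)}]-1/2|\le M_\beta/t$.*
3. *From any state, the expected time to reach $1/n$ is at most $M_1$.*

*Proof.* Two copies driven by the same variables stay ordered, and their expected distance does not increase. The chain is also symmetric about $1/2$. This proves the first claim.

Now omit the upper border. The variable $W=(1-\eta)q+h\,\mathrm{Bin}(\mu,q)$ has mean $q$ and variance $\eta hq(1-q)$, and $W\le\min\{1,q+\eta\}$. Taylor's theorem yields
$$\mathbb E[W^{1+\beta}]-q^{1+\beta}\ge\tfrac\beta2(q+\eta)^{\beta-1}\eta hq(1-q).$$
The right-hand side is at least $1/M_\beta$ on $[1/n,1/2]$. For $\beta=1$, this holds on all of $[1/n,1-1/n]$. The lower border only increases the drift.

By additive drift [6], the chain reaches $[1/2,1]$ in expected time at most $M_\beta$, and $[1-1/n,1]$ in expected time at most $M_1$. The upper border does not affect these hitting times. Once the chain has reached $[1/2,1]$, its later expectations are at least $1/2$ by the first claim. Markov's inequality and symmetry complete the proof. ∎

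The next definition contains the quantity that determines the optimisation time.

**Definition 2.** Let $g(z):=(1-e^{-z})/z$, with $g(0):=1$ and $g(\infty):=0$. For $x\ge0$, $s\in(0,1]$ and $a\in[0,\infty]$, put
$$S(x):=\Pr\big(\mathrm{Bin}(\lambda,e^{-x})>\mu\big),\qquad \psi_a(s):=\int_0^\infty\frac{s\,e^{-v}}{1-(1-s)g(av)}\,dv.$$
The *reach* of the PBIL is
$$R(a):=\int_0^\infty\psi_a(S(x))\,dx.$$

Informally, if the values $q_i$ in a prefix sum to $x$, then selection acts on the next position with probability about $S(x)$. A position on which it acts with probability $s$ has $q_i\approx1/(n\psi_{nh}(s))$ on average. Raising $x$ by $dx$ therefore takes $n\psi_{nh}(S(x))\,dx$ positions, and $x$ diverges after $R(nh)\,n$ positions.

**Lemma 3.** *Fix $\mu<\lambda$.*

1. *$\psi_a(s)$ is continuous and non-increasing in $a$. For $a>0$, it is increasing and subadditive in $s$, and $\psi_a(s)\le C_a\sqrt s$ for a constant $C_a$.*
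2. *$R$ is finite, continuous and strictly decreasing on $(0,\infty]$. Moreover, $R(0+)=R(0)=\infty$ and $R(\infty)=H_\lambda-H_\mu$.*

*Proof.* For $0\le g<1$, the function $s/(1-g+gs)$ is increasing and concave in $s$, and vanishes at $s=0$. For $0<s<1$, it is strictly increasing in $g$. It is at most $\min\{1,\sqrt{s/(1-g)}\}$, since its denominator is at least $\max\{s,1-g\}$. As $g(z)$ is strictly decreasing and $1-g(z)\sim z/2$ near zero, the first claim follows.

Since $S(x)\le\lambda^2e^{-2x}$, dominated and monotone convergence give the qualitative properties of $R$. Finally, $\psi_\infty(s)=s$. The integral of $S$ is the expected time until only $\mu$ of $\lambda$ independent unit exponential lifetimes remain, which is $\sum_{k=\mu+1}^\lambda1/k$. ∎

For $s\in(0,1]$, the *reference chain* on $[1/n,1]$ is
$$Y_{t+1}=\max\{1/n,(1-\eta)Y_t+h\,\xi B\},$$
where $\xi\sim\mathrm{Ber}(1-s)$ and $B\sim\mathrm{Bin}(\mu,Y_t)$ are independent. Write $f_t(y):=\mathbb E_y[Y_t]$.

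**Lemma 4.** *Let $\eta\le1/2$. The function $f_t$ is non-decreasing and $(1-\eta s)^t$-Lipschitz. The chain has a unique stationary distribution, whose mean $\bar y_s$ satisfies*
$$\big(1-(1-\eta s)^t\big)\bar y_s\le f_t(1/n)\le\bar y_s\le\frac1{ns},\qquad \frac1{n\bar y_s}=\psi_{nh}(s)+\mathcal O(\eta/s).$$
*The implied constant is absolute.*

The proof is in the Appendix. Our last tool compares a block of dependent positions with the reference chain.

**Lemma 5.** *Fix $\mu$, and let $\eta\le1/2$ and $s\in(0,1]$. Let $(y_i^{(u)})_{i\in I}$ be an adapted process with entries in $[1/n,1]$, and let $\tau$ be a stopping time. Suppose that in every step $u<\tau$ we have $\sum_iy_i^{(u)}\le1$ and*
$$y_i^{(u+1)}=\max\{1/n,(1-\eta)y_i^{(u)}+hZ_i\},\qquad 0\le Z_i\le B_i,$$
*where the $B_i\sim\mathrm{Bin}(\mu,y_i^{(u)})$ are independent. Suppose also that $\sum_i\mathbb E[(Z_i-\xi_iB_i)^+]\le\chi$, where each $\xi_i\sim\mathrm{Ber}(1-s)$ is independent of $B_i$.*

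*Then there is a constant $c=c(\mu)>0$ such that, for all $t$ and $d\in(0,1]$,*
$$\Pr\Big(\tau\ge t,\ \sum_iy_i^{(t)}\ge\sum_if_t(y_i^{(0)})+\chi/s+d\Big)\le e^{-csd^2/h}.$$
*If always $Z_i=\xi_iB_i$, the same bound holds for the event that $\tau\ge t$ and $\sum_iy_i^{(t)}\le\sum_if_t(y_i^{(0)})-d$.*

*Proof.* Put $F_u:=\sum_if_{t-u}(y_i^{(u)})$ and $\ell_u:=(1-\eta s)^{t-u-1}$. For $u<\min\{\tau,t\}$, we can write $F_{u+1}=\sum_i\varphi_i(Z_i)$, where $\varphi_i$ is non-decreasing and $h\ell_u$-Lipschitz by Lemma 4. The Markov property of the reference chain gives $\sum_i\mathbb E[\varphi_i(\xi_iB_i)]=F_u$. Hence $\mathbb E[F_{u+1}]\le F_u+h\ell_u\chi$.

Let $\Sigma:=\sum_iB_i$. The variable $V:=F_{u+1}-\sum_i\varphi_i(0)$ lies in $[0,h\ell_u\Sigma]$. Since $\Sigma$ is a sum of independent Bernoulli variables with total mean at most $\mu$, we have $\mathbb E[\Sigma^2e^\Sigma]\le C$ for some $C=C(\mu)\ge1$. Applying $e^z\le1+z+z^2e^{|z|}$ to $z=\theta V$, where $0\le\theta\le1/h$, gives
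$$\mathbb E\big[e^{\theta(F_{u+1}-F_u)}\big]\le\exp\big(\theta h\ell_u\chi+C\theta^2h^2\ell_u\big).$$

Now $\sum_u\ell_u\le1/(hs)$. Iterating for the stopped process and using Markov's inequality bounds the first probability by $\exp(-\theta d+C\theta^2h/s)$. Choose $\theta=sd/(2Ch)$. If $Z_i=\xi_iB_i$, the stopped process $F$ is a martingale, and the argument also applies to $-\theta$. ∎

## 3 Runtime Analysis of the PBIL on LeadingOnes

In Lemmas 6–8, $\mu$ and $\lambda$ are fixed and $nh\to a\in[0,\infty]$. We first show that the PBIL learns every prefix shorter than its reach. As in [2, 4], we add positions one at a time. Individual marginals need not stay within $\mathcal O(1/n)$ of the border, so we control their sums over blocks.

**Lemma 6.** *Let $\eta=o(1/\log n)$, let $r\in(0,1]$ be a constant with $r<R(a)$, and put $m:=\lfloor rn\rfloor$. There is $t_0=\mathcal O(n^2/\eta)$ such that, uniformly over initial models and $t\ge t_0$,*
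$$\mathbb E\Big[\prod_{i\le m}p_i^{(t)}\Big]=\Omega(1).$$

*Proof.* **Step 1: Blocks.** Choose constants $x_0,\varepsilon>0$ with $(1-3\varepsilon)\int_0^{x_0}\psi_a(S(x))\,dx>r$. For a large integer constant $K$, put
$$\Delta:=x_0/K\le1/4,\qquad s_k:=S\big(k\Delta/(1-\Delta)\big)\ge s_*:=S(2x_0)\quad(k\in[K]).$$
Take consecutive blocks $I_1,\dots,I_K$ of lengths $\lfloor(1-3\varepsilon)\Delta/\bar y_{s_k}\rfloor$. By Lemma 4, their total length divided by $n$ tends to $(1-3\varepsilon)\Delta\sum_k\psi_a(s_k)$. Choose $K$ so large that this exceeds $r$ and $4\mu\lambda^2\Delta\le\varepsilon s_*$. Truncate the blocks so that they partition $[m]$.

Let $D=\Theta(n/h)$ be an integer, to be fixed in Step 2. Call time $t$ *regular* if

- (a) $q_i^{(t)}\le\Delta$ for every $i\le m$ with $(2i-1)D\le t$, and
- (b) for every $k$, the sum of $q_i^{(t)}$ over all $i\in I_k$ with $2iD\le t$ is at most $\Delta$.

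Let $\tau$ be the first irregular time. If $i\in I_k$ and $2(i-1)D\le u<\tau$, then $-\sum_{j<i}\ln p_j^{(u)}\le k\Delta/(1-\Delta)$. In generation $u$, therefore,
$$\Pr(N_{i-1}>\mu)\ge s_k.\tag{3}$$

**Step 2: Condition (a).** Consider such $i$ and $u$. By (S1), (S2) and (3),
$$\mathbb E[Z_i-\mu q_i]\le-s_*p_iq_i.$$
We also have $\mathbb E[(Z_i-\mu q_i)^2]=\mathcal O(p_iq_i)$. Indeed, column $i$ is non-constant with probability at most $2\lambda p_iq_i$, and each of the two constant columns contributes at most $\mu^2p_iq_i$. Since $|Z_i-\mu q_i|\le\mu$ and $p_iq_i\ge1/(2n)$, there are constants $\theta,c_1>0$ with
$$\mathbb E[e^{\theta(Z_i-\mu q_i)}]\le1-c_1/n.$$

Put $w_u:=\mathbb E\big[e^{\theta(q_i^{(u)}-1/n)/h}\mathbf 1_{\{\tau\ge u\}}\big]$. By (1), $w_{u+1}\le(1-c_1/n)w_u+1$ for $u\ge2(i-1)D$, where the added $1$ accounts for the border $1/n$. Also $w_u\le e^{\theta/h}$. With $D:=\lceil\theta n/(c_1h)\rceil$, we obtain $w_t\le1+n/c_1$ for all $t\ge(2i-1)D$. By Markov's inequality, the probability that $\tau=t$ and (a) fails at position $i$ is at most $\mathcal O(n)e^{-\Omega(1/h)}$.

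**Step 3: Condition (b).** Fix $t$ and $k$ such that $I:=\{i\in I_k:2iD\le t\}$ is non-empty. Consider a generation $u\in[t-D,t)$ with $u<\tau$. Condition (a) covers all of $I$, and (b) covers all of $I$ except possibly its last element. Hence $\sum_{i\in I}q_i\le2\Delta$, and the border $1-1/n$ in (1) is inactive on $I$.

By (3), we can use the earlier columns and extra randomness to construct $\xi_i\sim\mathrm{Ber}(1-s_k)$ such that $\xi_i=1$ whenever $N_{i-1}\le\mu$. This variable is independent of $B_i$. By (S1) and (S2), $Z_i>\xi_iB_i$ requires two zeros in column $i$. Thus
$$\sum_{i\in I}\mathbb E[(Z_i-\xi_iB_i)^+]\le\mu\lambda^2\sum_{i\in I}q_i^2\le4\mu\lambda^2\Delta^2\le\varepsilon s_*\Delta.$$
Furthermore, Lemma 4 with $s=s_k$ gives
$$\sum_{i\in I}f_D(q_i^{(t-D)})\le|I|\bar y_{s_k}+n(1-\eta s_*)^D\le(1-3\varepsilon)\Delta+o(1).$$
Apply Lemma 5 from time $t-D$, with $d=\varepsilon\Delta$. The probability that $\tau=t$ and (b) fails in block $k$ is at most $e^{-\Omega(1/h)}$.

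**Step 4: Conclusion.** Put $t_0:=2mD$. Since $1/h=\omega(\log n)$, a union bound gives $\Pr(\tau\le t_0)=o(1)$. If $t_0$ is regular, then $\prod_{i\le m}p_i^{(t_0)}\ge e^{-2x_0}$. The initial model was arbitrary, so the Markov property extends the claim to all $t\ge t_0$. ∎

We next show that selection rarely acts beyond the reach.

**Lemma 7.** *If $0\le y_i\le\min\{p_i,q_i\}$ for all $i\le m$, then*
$$\Pr(\kappa_m>0)\le S\Big(\sum_{i\le m}y_i\Big)+\mathcal O\Big(\sum_{i\le m}y_i^2\Big).$$

*Proof.* Let $J_0:=\lambda$ and $J_i\sim\mathrm{Bin}(J_{i-1},e^{-y_i})$, so that $\Pr(J_m>\mu)=S(\sum_iy_i)$. We couple the two sequences so as to maintain $\kappa_i\le J_i$.

The sequence $\kappa$ never increases, and $J$ drops by two or more at step $i$ with probability $\mathcal O(y_i^2)$. The only other way to lose the order is that $\kappa_{i-1}=J_{i-1}=k\ge2$ and only $J$ drops. In that state, $J$ drops with probability at most $ky_i$. By (S3), $\kappa$ drops with probability at least
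$$1-p_i^k-q_i^k\ge1-y_i^k-(1-y_i)^k=ky_i-\mathcal O(y_i^2).$$
We can therefore couple step $i$ with failure probability $\mathcal O(y_i^2)$. Finally, $\kappa_m>0$ implies $\kappa_m>\mu$ by (S3). ∎

For a given position $m$, let $\zeta_t$ be the indicator of the event $\kappa_m>0$ in generation $t$.

**Lemma 8.** *Let $\eta=o(1)$, let $r$ be a constant with $R(a)<r<1$, and put $m:=\lfloor rn\rfloor$ and $t_1:=\lceil n/(\eta h^{1/30})\rceil$. For every constant $A>0$, uniformly over initial models,*
$$\mathbb E\Big[\exp\Big(A\eta\sum_{t<t_1}\zeta_t\Big)\Big]=e^{o(n)}.\tag{4}$$

*Proof.* **Step 1: Blocks.** Since $R(a)<\infty$, we have $a>0$ and $h=\Omega(1/n)$. Put
$$\rho:=h^{1/15},\quad\Delta:=\rho^2,\quad K:=\lceil\rho^{-2}\ln(1/\rho)\rceil,\quad D:=\lceil\rho^{-2}/\eta\rceil,\quad L:=\lceil\rho^{-6}/\eta\rceil.$$
For $k\in[K+1]$, let $s_k:=\min\{1,S((k-1)\Delta)+\rho\}$. Then $KD\le\rho L$ and $s_{K+1}\le2\rho$.

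Take consecutive blocks $I_1,\dots,I_K$ of lengths $\lceil(1+3\rho)\Delta/\bar y_{s_k}\rceil$. Let $m_k$ be the last position of $I_k$, and $m_0:=0$. Since $\bar y_{s_k}\le1/(n\rho)\le\rho\Delta$,
$$(1+3\rho)\Delta\le|I_k|\,\bar y_{s_k}\le(1+4\rho)\Delta.\tag{5}$$
By Lemmas 3 and 4,
$$\frac{m_K}n\le\frac Kn+(1+3\rho)\Delta\sum_{k=1}^K\Big(\psi_{nh}\big(S((k-1)\Delta)\big)+\mathcal O(\sqrt\rho)\Big)\le R(a)+o(1).$$
Here we used that $\psi_{nh}(S(x))$ is non-increasing in $x$ and at most one. Hence $m_K\le m$.

**Step 2: A comparison process.** We construct values $y_i^{(t)}\le\min\{p_i^{(t)},q_i^{(t)}\}$ for $i\le m_K$. For $i\in I_k$ and $t\le(k-1)D$, set $y_i^{(t)}:=1/n$. Write $\Sigma_k^{(t)}:=\sum_{i\in I_k}y_i^{(t)}$. Call $t$ *regular* if, for all $k\in[K]$, we have $\Sigma_k^{(t)}\le2\Delta$, and also $\Sigma_k^{(t)}\ge\Delta$ whenever $t\ge kD$. The construction continues until the first irregular time $\tau$.

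Suppose that $(k-1)D\le t<\tau$. Then $\sum_iy_i^2\le4K\Delta^2=o(\rho)$, so Lemma 7 gives
$$\Pr(\kappa_{m_{k-1}}>0)\le s_k.\tag{6}$$
This holds for every $k\in[K+1]$. For $k\le K$, use the first $m_{k-1}$ columns and extra randomness to construct $\xi\sim\mathrm{Ber}(1-s_k)$ such that $\xi=1$ implies $\kappa_{m_{k-1}}=0$.

For $i\in I_k$, choose a bit value whose probability is $x_i:=\min\{p_i,q_i\}$. Consider the incumbents that show this value when column $i$ is revealed. Keep each independently with probability $y_i/x_i$, and let $\tilde B_i$ be the number kept. The variables $\tilde B_i\sim\mathrm{Bin}(\mu,y_i)$ are independent of each other and of $\xi$. Define
$$y_i^{(t+1)}:=\max\{1/n,(1-\eta)y_i^{(t)}+h\,\xi\tilde B_i\}.$$

If $\xi=1$, there is no exchange in block $k$. So in every case the chosen value occurs at least $\xi\tilde B_i$ times among the selected rows, and its new probability is at least $y_i^{(t+1)}$. The other value has new probability at least $1/2-\eta\ge2\Delta+\eta\ge y_i^{(t+1)}$. Thus $y_i\le\min\{p_i,q_i\}$ is preserved.

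**Step 3: Regularity.** By Lemma 4 and (5), with $s=s_k$, the quantity $|I_k|f_j(1/n)$ is at most $(1+4\rho)\Delta$ for all $j\ge0$. For $j\ge D$, it is at least $(1-e^{-1/\rho})(1+3\rho)\Delta\ge(1+\rho)\Delta$. Apply both parts of Lemma 5 to block $k$ from time $(k-1)D$, with $\chi=0$ and $d=\rho\Delta$. As $s_kd^2/h\ge\rho^{-8}$, we obtain
$$\Pr(\tau<L)\le2KL\,e^{-c\rho^{-8}}\le e^{-\rho^{-7}}.$$

**Step 4: The exponential moment.** For $KD\le t<\tau$, inequality (6) gives $\Pr(\zeta_t=1)\le2\rho$. Therefore
$$\mathbb E\big[e^{A\eta\sum_{t<L}\zeta_t}\big]\le e^{A\eta KD}\big(1+2\rho(e^{A\eta}-1)\big)^L+e^{A\eta L-\rho^{-7}}\le e^{6A\rho\eta L}.$$
This holds from every initial model, so we may apply it to consecutive periods of length $L$. The logarithm of the left-hand side of (4) is then at most
$$6A\rho\eta(t_1+L)=\mathcal O(n\sqrt\rho+h^{-1/3})=o(n).\qquad∎$$

The next lemma shows that such rare selection gains only a subexponential factor over guessing the remaining bits. It does not require fixed population sizes.

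**Lemma 9.** *Let $\lambda=\mathcal O(\mu)$. Suppose that $t_1/M_\beta\to\infty$ for some $\beta\in(0,1]$, and that (4) holds at position $m$ for every constant $A$, uniformly over initial models. Then the PBIL started at $(1/2,\dots,1/2)$ satisfies*
$$\sup_{t\ge0}\ \mathbb E\Big[\prod_{i>m}p_i^{(t)}\Big]\le2^{-(n-m)+o(n)}.$$

*Proof.* Fix $\varepsilon>0$ and $t$, and put $u_0:=(t-t_1)^+$. Define
$$G_j(q):=\varepsilon+1-\mathbb E_q[\hat q^{(j)}],\qquad\Psi_u:=\prod_{i>m}G_{t-u}(q_i^{(u)})\quad(u_0\le u\le t).$$
By Lemma 2, $\Psi_{u_0}\le(1/2+2\varepsilon)^{n-m}$. This uses its first claim if $u_0=0$ and its second claim otherwise. Also, $\ln G_j$ is $(1/\varepsilon)$-Lipschitz.

Condition on the uniform variables of the first $m$ columns in all generations. This fixes every $\zeta_u$. Given the past, the variables $B_i$ with $i>m$ remain independent binomials. If we replaced $Z_i$ by $B_i$ in generation $u$, the expectation of $\Psi_{u+1}$ would therefore equal $\Psi_u$.

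By (S1), this replacement changes the marginals beyond $m$ by at most $h\kappa_m\le h\lambda\zeta_u$ in total. Hence the true conditional expectation of $\Psi_{u+1}$ is at most $e^{A\eta\zeta_u}\Psi_u$, for a constant $A\ge\lambda/(\mu\varepsilon)$. Iterating and removing the conditioning gives
$$\mathbb E\Big[\prod_{i>m}p_i^{(t)}\Big]\le\mathbb E[\Psi_t]\le(1/2+2\varepsilon)^{n-m}\,\mathbb E\big[e^{A\eta\sum_{u_0\le u<t}\zeta_u}\big].$$
By (4) and the Markov property, the last factor is $e^{o(n)}$ uniformly in $t$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

We can now determine the optimisation time.

**Theorem 1.** *Fix $1\le\mu<\lambda$. Let $\eta=o(1/\log n)$ and $n\eta/\mu\to a\in[0,\infty]$. The PBIL with margins on LeadingOnes satisfies the following.*

1. *If $R(a)>1$, then $\mathbb E[T]=\mathcal O(n^2/\eta)$.*
2. *If $R(a)\le1$, then $\mathbb E[T]=2^{(1-R(a))n+o(n)}$, and $\frac1n\log_2T\to1-R(a)$ in probability.*

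*Proof.* **Step 1: Strong selection.** A sample in generation $t$ is optimal with probability $\mathbb E[\prod_ip_i^{(t)}]$. If this is at least $\pi$ from every initial model, then $\mathbb E[T]\le\lambda(t+1)/\pi$ by the Markov property. Lemma 6 with $r=1$ proves the first claim.

**Step 2: The exponential upper bound.** Let $R(a)\le1$, so that $\eta=\Omega(1/n)$. Choose $0<r<R(a)$, and put $m:=\lfloor rn\rfloor$ and $t:=\max\{t_0,\lceil nM_1\rceil\}$. This $t$ is polynomial in $n$. The neutral chains beyond $m$ are independent of each other and of the first $m$ marginals. By (2) and Lemmas 2 and 6, from every initial model,
$$\mathbb E\Big[\prod_{i\le n}p_i^{(t)}\Big]\ge\mathbb E\Big[\prod_{i\le m}p_i^{(t)}\Big]\prod_{i>m}\big(1-\mathbb E[\hat q_i^{(t)}]\big)\ge\Omega(1)\cdot(1/2-1/n)^{n-m}.$$
Step 1 gives $\mathbb E[T]\le2^{(1-r)n+o(n)}$. Let $r$ increase to $R(a)$. Markov's inequality gives the upper bound in probability.

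**Step 3: The lower bound.** There is nothing to prove if $R(a)=1$. Otherwise, choose $R(a)<r<1$. With $\beta=1/60$, we have $M_\beta=\mathcal O(n/(\eta h^{1/60}))=o(t_1)$ for the $t_1$ of Lemma 8. By Lemma 9, each evaluation finds the optimum with probability at most $2^{-(1-r)n+o(n)}$. A union bound yields
$$\Pr\big(T\le2^{(1-r-\varepsilon)n}\big)\le2^{-\varepsilon n+o(n)}$$
for every constant $\varepsilon>0$. Let $r$ decrease to $R(a)$ and $\varepsilon$ to zero. ∎

Together with Lemma 3, the theorem locates the transition between polynomial and exponential time.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

1. *If $H_\lambda-H_\mu>1$, then $\mathbb E[T]=\mathcal O(n^2/\eta)$ for every $a$.*
2. *If $H_\lambda-H_\mu<1$, then $R(a^*)=1$ has a unique solution $a^*\in(0,\infty)$. The expected time is $\mathcal O(n^2/\eta)$ for $a<a^*$ and $2^{\Theta(n)}$ for $a>a^*$.*

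The table gives some examples for $\eta\in\omega(1/n)\cap o(1/\log n)$. Its last four rows share the ratio $\mu/\lambda=1/3<1/e$.

| $(\mu,\lambda)$ | $H_\lambda-H_\mu$ | Expected optimisation time |
|---|---|---|
| $(1,2)$ | $1/2$ | $2^{n/2+o(n)}$ |
| $(1,4)$ | $13/12$ | $\mathcal O(n^2/\eta)$ |
| $(1,3)$ | $5/6$ | $2^{n/6+o(n)}$ |
| $(2,6)$ | $19/20$ | $2^{n/20+o(n)}$ |
| $(3,9)$ | $2509/2520$ | $2^{11n/2520+o(n)}$ |
| $(4,12)$ | $1.019\ldots$ | $\mathcal O(n^2/\eta)$ |

For $\lambda=\mu+1$, we have $S(x)=e^{-\lambda x}$, and integrating over $x$ first gives
$$R(a)=\frac1\lambda\int_0^\infty\frac{-\ln(1-g(av))}{g(av)}\,e^{-v}\,dv.$$
For two ants, that is, $(\mu,\lambda)=(1,2)$, numerical evaluation places the critical evaporation rate at about $1.07/n$.

For large populations, $H_\lambda-H_\mu$ approaches $\ln(\lambda/\mu)$, the stalling point identified in [8]. Lemma 9 turns this into an exact exponent.

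**Theorem 2.** *Let $\mu=\omega(\log n)$, let $\lambda$ and $1/\eta$ be polynomially bounded, and suppose that $\mu/\lambda\to\gamma_0\in[1/e,1)$. The PBIL with margins on LeadingOnes, including the UMDA, satisfies*
$$\mathbb E[T]=2^{(1-\ln(1/\gamma_0))n+o(n)},$$
*and $\frac1n\log_2T\to1-\ln(1/\gamma_0)$ in probability.*

*Proof.* **Step 1: The lower bound.** We may assume $\gamma_0>1/e$. Let $\ln(1/\gamma_0)<r<1$ and $m:=\lfloor rn\rfloor$. In every model, a row has at least $m$ leading ones with probability at most $(1-1/n)^m\to e^{-r}<\gamma_0$. A Chernoff bound gives $\Pr(\zeta_t=1)\le e^{-\Omega(\mu)}=n^{-\omega(1)}$. The horizon $t_1:=\lceil nM_1\rceil$ is polynomial, so the expectation in (4) is $1+o(1)$. Lemma 9 applies, and we conclude as in Step 3 of Theorem 1.

**Step 2: The upper bound.** Let $0<r<\ln(1/\gamma_0)$ and $m:=\lfloor rn\rfloor$, and start from any model. Let $j_t$ be the largest $j\le m$ such that $q_i^{(t)}=1/n$ for all $i\le j$. By a Chernoff bound, with probability $1-e^{-\Omega(\mu)}$ at least $\mu$ rows begin with $j_t$ ones, and then $j_{t+1}\ge j_t$.

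Consider $m$ periods of $n\lceil2M_1\rceil$ generations each. By Lemma 2, Markov's inequality and (2), $q_j$ visits $1/n$ during period $j$ with probability at least $1-2^{-n}$. With probability $1-o(1)$, all these visits occur and $j_t$ never decreases. In that case $j_t=m$ at the end. Thus the conclusion of Lemma 6 holds with a polynomial $t_0$, and Step 2 of Theorem 1 completes the proof. ∎

## 4 Runtime Analysis of the PBIL on BinVal

Lehre and Nguyen [7] observed that their analysis of LeadingOnes also covers BinVal. Our proofs use the fitness function only through Lemma 1, so it suffices to revisit that lemma.

BinVal orders strings lexicographically. After column $i$, sort the revealed prefixes in descending order. If the $\mu$-th and $(\mu+1)$-th prefixes coincide, the contenders are all rows with that prefix. Otherwise there are none. We exchange incumbents by the rule of Section 2.3.

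**Lemma 10.** *On BinVal, the final incumbents are $\mu$ fittest rows, and (S1) and (S2) hold. If $\mu=1$, then (S3) also holds.*

*Proof.* By induction, the incumbents after each column have the $\mu$ largest prefixes. Exchanged rows agree on the earlier columns, so $B_i-Z_i$ is again the number of exchanges at column $i$.

Column $i$ splits the contenders into those showing a zero and those showing a one. The new contenders form one of these two classes, or there are none. Each exchange uses one row from each class, which proves (S1). If $N_{i-1}>\mu$, the contenders are exactly the rows beginning with $i-1$ ones, and they include all incumbents. This proves (S2).

Finally, the number of contenders drops whenever both classes are non-empty, and it never equals one. For $\mu=1$, this is (S3). ∎

The upper bounds in Section 3 use only (S1) and (S2). We therefore obtain the following.

**Corollary 2.** *All upper bounds in Theorems 1 and 2 hold for the PBIL with margins on BinVal. If $\mu=1$, then Theorem 1 and Corollary 1 hold in full on BinVal.*

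In particular, for evaporation rates in $\omega(1/n)\cap o(1/\log n)$, the iteration-best ant system optimises this linear function in polynomial time with four ants, and needs exponential time with two or three.

## 5 Conclusions

We have determined how much selection the PBIL needs on LeadingOnes when its population sizes are fixed and $\eta=o(1/\log n)$. The algorithm can maintain a prefix of about $R(a)n$ bits, and each further bit doubles the optimisation time, up to a subexponential factor overall. For $\eta=\omega(1/n)$, the reach is the harmonic sum $H_\lambda-H_\mu$. A smoothing parameter of order $1/n$ extends the reach, and this gives a sharp critical value of $\eta$ whenever the sum is below one. For $\mu=\omega(\log n)$, the same exponential law holds with reach $\ln(\lambda/\mu)$.

We do not claim that the bound $\mathcal O(n^2/\eta)$ is tight, and at $R(a)=1$ we only show that the time is subexponential. The matching lower bound on BinVal for $\mu\ge2$ also remains open.

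## Appendix

*Proof of Lemma 4.* Drive two copies of the reference chain by the same $\xi$ and the same uniform variables. They stay ordered, and their expected distance is multiplied by at most $1-\eta s$ in each step. This proves the claims about monotonicity and the Lipschitz constant. It also shows that the transition kernel is a contraction in the Wasserstein distance, so there is a unique stationary distribution.

Let $Y$ be stationary. From $\bar y_s=\mathbb E[f_t(Y)]$, we get
$$f_t(1/n)\le\bar y_s\le f_t(1/n)+(1-\eta s)^t\bar y_s.$$

The remaining calculation adapts the classical derivation of the Pollaczek–Khinchine transform in queueing theory. Put
$$X:=nY,\qquad W:=(1-\eta)Y+h\,\xi B,\qquad\Lambda:=(1-nW)^+\in[0,\eta].$$
By stationarity, $nW+\Lambda$ has the same distribution as $X$. Taking means gives $\mathbb E[\Lambda]=\eta s\,\mathbb E[X]$. Hence $s\,\mathbb E[X]\le1$, which is the bound $\bar y_s\le1/(ns)$.

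Let $v>0$. Since $nW+\Lambda=1$ whenever $\Lambda>0$, stationarity also gives
$$\mathbb E[e^{-vnW}]-\mathbb E[e^{-vX}]=e^{-v}\,\mathbb E[e^{v\Lambda}-1]=\eta vs\,e^{-v}\,\mathbb E[X]+\mathcal O(\eta^2v^2e^{-v/2}).\tag{7}$$

We now compute the left-hand side directly. Write $z:=\eta vX$ and $g:=g(nhv)$, so that $\mu Y(1-e^{-nhv})=zg$. For $w\in[0,1]$, we have $0\le(1-w)^\mu-1+\mu w\le(\mu w)^2/2$. Consequently,
$$\mathbb E[e^{-vnW}\mid Y]=e^{-v(1-\eta)X}\Big(s+(1-s)\big(1-Y(1-e^{-nhv})\big)^\mu\Big)=e^{-v(1-\eta)X}\big(1-(1-s)zg+\mathcal O(z^2)\big).$$
Also $e^{-vX}=e^{-v(1-\eta)X}e^{-z}$. Using $e^{-z}=1-z+\mathcal O(z^2)$, $1-e^{-z}\le z$ and $\eta\le1/2$, we obtain
$$\mathbb E[e^{-vnW}\mid Y]-e^{-vX}=ze^{-vX}\big(1-(1-s)g\big)+\mathcal O(z^2e^{-vX/2}).\tag{8}$$

Take expectations in (8), compare with (7), and divide by $\eta v(1-(1-s)g)\ge\eta vs$. This yields
$$\mathbb E[Xe^{-vX}]=\mathbb E[X]\,\frac{se^{-v}}{1-(1-s)g(nhv)}+\mathcal O\Big(\frac\eta s\Big(ve^{-v/2}+\mathbb E[vX^2e^{-vX/2}]\Big)\Big),$$
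with an absolute implied constant. Integrate over $v\in(0,\infty)$. Since $\int_0^\infty Xe^{-vX}dv=1$ and $\int_0^\infty vX^2e^{-vX/2}dv=4$, the result is
$$1=\mathbb E[X]\,\psi_{nh}(s)+\mathcal O(\eta/s).$$
Dividing by $\mathbb E[X]=n\bar y_s\ge1$ completes the proof. ∎

## References

[1] S. Baluja. Population-based incremental learning: A method for integrating genetic search based function optimization and competitive learning. Technical report, Carnegie Mellon University, 1994.

[2] M. Chwiałkowski, B. Doerr and M. S. Krejca. Runtime analysis of the compact genetic algorithm on the LeadingOnes benchmark. arXiv:2501.16250, 2025.

[3] D.-C. Dang, P. K. Lehre and P. T. H. Nguyen. Level-based analysis of the univariate marginal distribution algorithm. *Algorithmica* 81:668–702, 2019.

[4] B. Doerr and M. S. Krejca. A simplified run time analysis of the univariate marginal distribution algorithm on LeadingOnes. *Theoretical Computer Science* 851:121–128, 2021.

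[5] B. Doerr and W. Zheng. Sharp bounds for genetic drift in estimation of distribution algorithms. *IEEE Transactions on Evolutionary Computation* 24, 2020.

[6] J. He and X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence* 127:57–85, 2001.

[7] P. K. Lehre and P. T. H. Nguyen. Level-based analysis of the population-based incremental learning algorithm. *PPSN XV*, 2018. arXiv:1806.01710.

[8] P. K. Lehre and P. T. H. Nguyen. Runtime analysis of the univariate marginal distribution algorithm under low selective pressure and prior noise. *GECCO*, 2019. arXiv:1904.09239.

[9] P. K. Lehre and P. T. H. Nguyen. Runtime analyses of the population-based univariate estimation of distribution algorithms on LeadingOnes. *Algorithmica* 83, 2021.

[10] F. Neumann, D. Sudholt and C. Witt. A few ants are enough: ACO with iteration-best update. *GECCO*, pages 63–70, 2010.

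[11] Z. Wu, M. Kolonko and R. H. Möhring. Stochastic runtime analysis of the cross-entropy algorithm. *IEEE Transactions on Evolutionary Computation* 21, 2017.
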